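# Characterizing Counterfactual Unfairness in Sequential Decisions and Causal Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In many learning systems, an outcome results from several decisions, made by one agent over time or by agents with different objectives. We study when the causal graph alone guarantees that such a system can be both rational and counterfactually fair. A complete criterion was known for a single decision. We first give one for any number of decisions made by an agent with sufficient recall, which settles the open problem of characterizing response incentives on chance variables in soluble influence diagrams. We then show that the same criterion is complete for equilibria of causal games in which each decision has a private payoff type, with any number of agents and any observation structure. The criterion asks for a directed path from the sensitive attribute in a subgraph computable in polynomial time. If there is no such path, every compatible model has a fair solution. If there is one, then in some compatible model the attribute almost determines the outcome under every solution.

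## 1 Introduction

Causal notions of fairness compare the outcome an individual receives with the outcome under an intervention on a sensitive attribute. Counterfactual fairness [1] requires the two to agree. Since the designer of a system often knows the causal graph but not the mechanisms or payoffs, it is useful to know whether the graph already rules out a conflict between fairness and reward.

We focus on systems with several decisions, e.g., a lender who first chooses a test and then grants a loan, or an applicant and an employer who adapt to each other. The challenge is that the value of an observation to one decision depends on the policies at all the others.

Everitt et al. [2] answered the question for one decision. They say that an attribute has a *response incentive* if every optimal policy responds to interventions on it. They show that this is equivalent to every optimal policy being counterfactually unfair, and they give a complete graphical criterion. Van Merwijk et al. [3] later obtained a complete criterion for the value of information in soluble multi-decision diagrams. However, response incentives with several decisions were left to future work [2, 3]. For games, the reduction of Milch and Koller [4] gives a sufficient condition for an equilibrium that ignores an attribute. To our knowledge, no converse was known.

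We prove the converse in both settings, for a reduced graph $\mathcal G^*$. Suppose that $\mathcal G^*$ has a directed path from the attribute $A$ to a variable $Z$.

- For one agent with sufficient recall, we construct a model in which an intervention on $A$ changes $Z$ with probability close to one under **every optimal policy**.
- For a game with private types, we obtain the same conclusion under **every Nash or correlated equilibrium**. Agents may own several decisions, and their strategic dependencies may be cyclic.

In these models, learners that remain fair incur linear regret (swap regret, in games). The second result is our main technical contribution, since it has to exclude equilibria sustained by signalling, miscoordination or threats.

## 2 Background

We use influence diagrams with causal semantics [2, 5, 6].

**Definition 1 (Causal game).** A *diagram* $\mathcal G$ is a finite directed acyclic graph with chance, decision and utility nodes. Utility nodes have no children. Each decision and utility node belongs to an agent. A *model* assigns:

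1. a finite domain to each chance and decision node;
2. an equation $V=f_V(Pa(V),\varepsilon_V)$ to each chance node, with independent finite noise variables;
3. a real function of its parents to each utility node.

A *profile* gives a policy $\pi_D(d\mid pa(D))$ for each decision $D$. An agent's payoff is the expected sum of its utility nodes.

An edge into a decision is a *link*. We write $Fa(D)=Pa(D)\cup\{D\}$, and $Pa$ and $Fa$ always refer to $\mathcal G$.

A profile is a *Nash equilibrium* if no agent gains by changing its policies. For one agent this means optimality. It is a *local equilibrium* if no agent gains by changing the policy of a single decision. A *correlated equilibrium* is a random deterministic profile, independent of the noise, at which no agent gains by replacing the policy of one decision with a function of that policy. Every Nash equilibrium is a local equilibrium. Every local equilibrium yields a correlated one by sampling deterministic policies independently.

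We use the walk form of d-separation [7]: two nodes outside $\mathbf W$ are d-connected given $\mathbf W$ if and only if some walk between them has all its colliders in $\mathbf W$ and all its other nodes outside $\mathbf W$. Such a walk is *active*.

**Definition 2 (Sufficient recall [4, 8]).** Give each decision $D$ a new parent $\Pi_D$. An agent has *sufficient recall* if its decisions can be ordered so that, whenever $D'$ precedes $D$, the set $Fa(D)$ d-separates $\Pi_{D'}$ from the agent's utility nodes that descend from $D$. A one-agent diagram with sufficient recall is *soluble*.

Perfect recall is a special case.

**Definition 3 (Private types).** A diagram has *private types* if each decision $D$ has a parentless chance parent $S_D$ with exactly two children: $D$, and a utility node $C_D$ of the same agent that is also a child of $D$.

This is the graphical form of the private payoff shocks of Harsanyi [9].

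## 3 Characterizing Unavoidable Unfairness

In this section, we state the fairness requirement, define the reduced graph, and present our two completeness results.

### 3.1 Counterfactual Fairness

Let $A$ be a chance node and $Z\ne A$ a chance or decision node. Write $Z_a$ for the value of $Z$ under $do(A=a)$, with the policies held fixed.

**Definition 4.** A profile is *invariant* at $Z$ if $Z_a=Z$ for all $a$ and all values of the noise. It is *interventionally fair* at $Z$ if the law of $Z_a$ does not depend on $a$.

A response incentive means that no optimal policy is invariant. Counterfactual fairness requires
$$P(Z_{a'}=z\mid \mathbf o,a)=P(Z=z\mid \mathbf o,a)$$
for every observed context $\mathbf o$ and all $a,a',z$. It follows from invariance, and it implies interventional fairness by averaging. Our positive result gives invariance and our negative results refute interventional fairness, so the criterion applies to all three notions.

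### 3.2 The Reduced Graph

**Definition 5 (Route).** Let $\mathcal H$ be a subgraph of $\mathcal G$. A link $O\to D$ of $\mathcal G$ is *supported* in $\mathcal H$ if, for some utility node $U$ of the agent of $D$, the graph $\mathcal H$ contains:

1. a directed *control path* from $D$ to $U$;
2. a *route*, i.e., a walk from $O$ to $U$ whose colliders lie in $Pa(D)$ and whose other interior nodes lie outside $Fa(D)$.

The interior non-colliders are the *hidden nodes* of the route.

**Algorithm 1: Reduction**

1. **Input:** diagram $\mathcal G$.
2. Obtain $\mathcal G_0$ by deleting all links.
3. **For** $r=1,2,\dots$, obtain $\mathcal G_r$ by adding to $\mathcal G_{r-1}$ all links supported in $\mathcal G_{r-1}$.
4. When nothing is added, **return** the current graph as $\mathcal G^*$.

Links of $\mathcal G^*$ are *retained*. Each round consists of reachability computations, so the algorithm runs in polynomial time. This reduction and its soundness are essentially due to [4, 8]. Appendix B gives a short proof of the form we need.

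**Theorem 1 (Soundness).** *Every model on $\mathcal G$ has a local equilibrium that uses only retained links and at which every agent with sufficient recall plays a best response. It is invariant at every $Z$ that is not a descendant of $A$ in $\mathcal G^*$.*

### 3.3 Completeness for Sequential Decisions

**Theorem 2 (Soluble diagrams).** *Let $\mathcal G$ be soluble, let $\mathcal G^*$ contain a directed path from $A$ to $Z$, and let $\delta>0$. There are a model and values $a_0,a_1$ and $z_0\ne z_1$ such that every optimal policy satisfies*
$$P(Z_{a_b}=z_b)\ge 1-\delta\qquad\text{for } b=0,1.\tag{1}$$

*Proof Sketch.* We send a random bit from $A$ to $Z$ along the path. To make a decision pass on a value, we add an *audit*, which compares its action with information sent along the route of the link. Decisions that take part in an audit are audited in turn. Solubility implies that a decision which sees no sign of an audit cannot rule one out. The details are in Appendices C and D. ∎

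### 3.4 Completeness for Causal Games

**Theorem 3 (Causal games).** *Let $\mathcal G$ have private types, and let $A$ not be one of the types. Suppose that $\mathcal G^*$ contains a directed path from $A$ to $Z$, and let $\delta>0$. There are a model and values $a_0,a_1$ and $z_0\neq z_1$ such that every correlated equilibrium satisfies (1).*

*Proof Sketch.* Audits are now rare, so that one audit seldom reveals what another must hide. We rank the tasks of the decisions and give later tasks larger fines. A type occasionally dictates all coordinates of its decision up to a given task. This has two effects. A deviation can imitate such a type, which bounds the harm from threats. Also, no signal sent through those coordinates is fully reliable, so no decision can be sure that it is unaudited. A downward induction shows that all tasks are performed with high probability. The details are in Appendices C and E. ∎

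**Corollary 1 (Complete criterion).** *Suppose that $\mathcal G$ is soluble, or that it has private types, $A$ is not a type, and every agent has sufficient recall. Then every model has a Nash equilibrium that is counterfactually fair at $Z$ if and only if $\mathcal G^*$ has no directed path from $A$ to $Z$. With private types and arbitrary recall, the same holds for local equilibria.*

This follows from Theorems 1–3 with $\delta<1/2$.

**Corollary 2 (Regret of fair learners).** *In the models of Theorems 2 and 3 with $\delta<1/2$, there is $c>0$ with the following property. Any $T$ profiles that are interventionally fair at $Z$ incur regret at least $cT$ in the first case. In the second case, some decision incurs swap regret [10] at least $cT$ over its deterministic policies.*

*Proof.* The interventionally fair distributions over deterministic profiles form a compact convex set, which contains the average play. By (1), the suboptimality (respectively, the largest gain from a swap) is positive on this set. It is continuous, so it is bounded away from zero. ∎

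## 4 Examples

**A hiring game.** An applicant observes $A$ and chooses an effort $E$. Effort affects skill $Q$, which affects a test score $T$. An employer observes $(A,T)$ and makes a hiring decision $H$. The utilities depend on $(E,H)$ and $(Q,H)$ respectively, and both decisions have private types. Algorithm 1 retains $T\to H$ and no link out of $A$. A fair equilibrium therefore always exists.

Now add the edge $A\to T$. Round 1 retains $A\to H$ through the collider $T$. Round 2 retains $A\to E$, through a route that passes $H$. Thus a biased test can force the applicant's own effort to depend on $A$ in every equilibrium.

**Limits of the criterion.** The hypotheses of Theorems 2 and 3 cannot both be dropped. Take one agent, no types, and the edges $A\to O\leftarrow D_1$, $O\to D_2$ and $D_1\to U\leftarrow D_2$. The link $O\to D_2$ is retained, yet a constant policy is optimal.

Also, without sufficient recall Theorem 1 gives only a local equilibrium. In $A\to D_1\to D_2\to U\leftarrow A$ no link is retained, although the global optimum may transmit $A$.

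## 5 Related Work

**Incentive Analysis.** Everitt et al. [2] proved the single-decision case of Corollary 1. The closest technique to ours is that of [3], which builds a tree of information and control paths to force later decisions to relay values. We borrow this recursion, and Lemma 2 is a version of their use of solubility. Carey et al. [11] give partial completeness results for the value of information in insoluble diagrams. All of these concern the optimal policies of one agent.

**Graphical Models of Games.** Multi-agent influence diagrams were introduced in [5] and given causal semantics in [6]. Milch and Koller [4] study edge removals under which equilibria of the reduced game remain equilibria. Theorem 3 instead constrains all equilibria of the original game. Our rare types play the role of Selten's trembles [12]. Combining rare events with graded fines to isolate one behaviour is familiar from implementation theory [13], where the designer is not restricted by a causal graph.

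## 6 Conclusions

We characterized the causal graphs on which rational play can be forced to be counterfactually unfair, for soluble diagrams and for games with private types. One polynomial-time test covers both. Our completeness results do not cover diagrams that satisfy neither hypothesis, or sensitive attributes that are themselves decisions.

## Appendix A. Nomenclature

| Term | Meaning |
|---|---|
| coordinate | one component of the value of a node |
| rule | the intended value of a coordinate |
| coin | an independent random variable used by a rule |
| audit | coordinates and a fine that enforce a condition at a decision |
| task | a coordinate of a decision, together with the excuse bit of its audit, if any |
| $W_k,\ M_k,\ B_k$ | fine, false-report cost and bonus of task $k$ |
| $\gamma_k,\ \eta_k$ | coin and override probabilities of task $k$ |

## Appendix B. Soundness

*Proof of Theorem 1.* Restrict each policy to retained links, and require it to give every action probability at least $\epsilon$. Payoffs are linear in each policy. By Nash's theorem, the restricted game has a local equilibrium $\pi^\epsilon$. Its law is Markov with respect to $\mathcal G^*$.

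Fix $D$ and a utility node $U$ of its agent. If $U$ does not descend from $D$ in $\mathcal G^*$, then $\mathbb E[U\mid pa(D),d]$ does not depend on $d$.

Otherwise, $U$ is d-separated in $\mathcal G^*$ from the non-retained parents of $D$, given $D$ and the retained parents. To see this, cut an active walk at its last visit to a non-retained parent. The node $D$ cannot be a collider on the remainder, since the next node would be a conditioned non-collider. The remainder is therefore a route for a non-retained link, which is impossible.

Hence $\pi^\epsilon_D$ is an $\epsilon$-constrained best response in every full context of positive probability. By full mixing, these are all the contexts that any profile can reach.

Now take an agent with sufficient recall and any other $\epsilon$-constrained policies for it. Replace them by those of $\pi^\epsilon$, from its last decision to its first. By Definition 2, the comparison between actions at $D$ does not depend on the agent's earlier policies. So no replacement lowers its payoff.

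A limit point of $\pi^\epsilon$ as $\epsilon\to0$ has the stated optimality properties and uses only retained links. Invariance follows. ∎

## Appendix C. The Audit Construction

For a link added in round $r$, fix a control path and a route in $\mathcal G_{r-1}$ with the least possible number $m$ of colliders. The *rank* of the link is $(r,m)$, ordered lexicographically.

### C.1 Coordinates

The value of each node is a tuple of coordinates. At a chance node, the rule of a coordinate is its structural equation. At a decision, the rule is a prescription that we must enforce. A coin is *on* with a small probability and *off* otherwise. There are four kinds of coordinate.

1. A **source** over a set $\Sigma$ is blank if its coin is off. Otherwise it shows the value of the coin, which is uniform on $\Sigma$.
2. A **gate** equals a value $x$ read from a parent if its coin is on, and equals the blank $\bot$ otherwise.
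3. A **function** is determined by a value $x$ read from one parent and by previously created coordinates of the same node. A *copy* is an example.
4. A **comparator** reads $t$ and $t'$ from parents. Its rule is $c=t$ if $t\notin\{\bot,t'\}$, and $c=\bot$ otherwise. At a decision, it is accompanied by the function coordinate $g=\mathbb 1\{c=t\ne\bot\}$.

At a decision $D$, each coordinate of kinds 2–4 has a *condition* $y\in\mathcal A(x)$. Here $x$ is read from a single parent $O$, and $y$ is a tuple of coordinates of $D$.

- For a gate, the condition is that its value lies in $\{\bot,x\}$.
- For a function, it is the rule itself.
- For a comparator, it is "$c=\bot$ or $c\ne t'$", with $x=t'$.

To *send* a value down a directed path, we put a copy at each interior node and let the final node read the last one. To send it *through a gate*, we make the first of these copies a gate. If there is no interior node, the final node reads the value directly.

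### C.2 Audits

Consider a condition $y\in\mathcal A(x)$ on a retained link $O\to D$. The colliders $P_1,\dots,P_m$ split its route into segments $0,\dots,m$. Each segment has a *top*, from which it is directed towards its ends. The top of segment $i\ge1$ is hidden. The route is *front-door* if the top of segment 0 is $O$, and *back-door* otherwise.

The audit uses new coordinates for each occurrence of a node, and new blank symbols $\circ$ and $\bot$.

1. In the front-door case, put $\sigma=x$, $e=0$ and $\mathcal A'(\sigma)=\mathcal A(\sigma)\times\{0\}$.
2. In the back-door case, place a source $\sigma$ over the range of $x$, with blank $\circ$, at the top of segment 0, and send it to $O$. Give $O$ the function $f=\mathbb 1\{\sigma\notin\{\circ,x\}\}$. Give $D$ an *excuse* bit $e$ with rule $e=f$. Let $\mathcal A'(\circ)$ contain the pairs $(y,e)$ with $e=0$. For $\sigma\neq\circ$, let $\mathcal A'(\sigma)$ contain those with $e=1$ or $y\in\mathcal A(\sigma)$.
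3. Send $\sigma$ through a gate to the far end of segment 0, and call the arriving value $t_0$.
4. For $1\le i\le m$, place a source $t_i$ over the range of $\sigma$, with blank $\bot$, at the top of segment $i$, and send it to both ends. Give $P_i$ a comparator $c_i$ reading $t=t_i$ and $t'=t_{i-1}$. Give $D$ a copy $\hat c_i$ of $c_i$.
5. Send the *report* $(y,e,\hat c_1,\dots,\hat c_m)$ through a gate down the control path.

The audit **fines** at $U$ if the arriving $t_m$ and report both differ from $\bot$, all reported $\hat c_i$ equal $\bot$, and the reported $(y,e)$ lies outside $\mathcal A'(t_m)$.

The construction starts with a uniform bit at $A$ and a copy of it at each later node of the path to $Z$. We call these coordinates audit 0. Every decision coordinate other than an excuse defines a *task*, and we create an audit for its condition if it has one. An excuse belongs to the task that its audit enforces.

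The recursion is finite. Links on the route and control path were added in earlier rounds. Each link $P_i\to D$ is supported by a suffix of the route with fewer colliders. So every new audit concerns a link of smaller rank. The audits form a tree, and the rules of an audit read only its own coordinates and those of its ancestors in this tree.

**Lemma 1.** *Suppose that the coordinates of an audit, except possibly $e$, follow their rules.*

*(a) If $y\in\mathcal A(x)$ and $e$ follows its rule, there is no fine.*

*(b) If all its coins are off, these coordinates are blank or zero, whatever $x$ and $y$ are.*

*(c) If $y\notin\mathcal A(x)$ or $e=1$, some setting of its coins, called the trap, produces a fine and gives its coordinates at parents of $D$ the values in (b).*

*Proof.* (a) If all $c_i=\bot$ and $t_m\ne\bot$, then $t_m=\dots=t_0=\sigma$. The hypotheses give $(y,e)\in\mathcal A'(\sigma)$.

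(b) This is immediate from the rules.

(c) Turn all gates on. Let $\sigma=t_1=\dots=t_m$ equal $\circ$ if $e=1$, and $x$ otherwise. Then $f=0$, all $c_i=\bot$, and the audit fines. Its only coordinates at parents of $D$ are $f$ and the $c_i$. ∎

Call an outcome *calm* if all audit coins are off and all tasks follow their rules. On calm outcomes, every coordinate is a function of the initial bit $b$. Thus $A=a_b$ and $Z=z_b$, with $z_0\ne z_1$. Since $Z_{a_b}$ is independent of the initial bit,
$$P(Z_{a_b}=z_b)\ge P(\text{calm}\mid\text{bit}=b)\ge1-2P(\text{not calm}).\tag{2}$$
It remains to make calm outcomes likely.

## Appendix D. Completeness for Soluble Diagrams

Ancestors and descendants in this appendix refer to $\mathcal G$.

**Lemma 2.** *Let $\mathcal G$ be soluble, and consider the route of a retained link into $D$.*

*(a) A decision that is a proper ancestor of $D$ is neither a hidden node nor a child of one.*

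*(b) A hidden decision lies strictly below the top of the last segment, on the side of $U$, and is a descendant of $D$.*

*Proof.* (a) Let $D'$ be such an ancestor. The edge $\Pi_D\to D$ followed by the control path is active given $Fa(D')$. Hence $D'$ precedes $D$.

Given $Fa(D)$, an active walk from $\Pi_{D'}$ can leave $D'$ through any parent. If $D'\in Pa(D)$, it does so as a collider. Otherwise it descends to a first node of $Pa(D)$ and returns. If that parent is hidden, the walk continues along the route to $U$, contradicting solubility.

If $D'$ is itself hidden, the route leaves it either through a hidden parent, which we have excluded, or through a child. In the latter case, $\Pi_{D'}\to D'$ followed by the route is active, again a contradiction.

(b) Hidden nodes in all other positions are ancestors of $D$, so (a) gives the first claim. For a hidden decision $D''$, the edge $\Pi_{D''}\to D''$ followed by the route is active given $Fa(D)$. Hence $D$ precedes $D''$. Then $Fa(D'')$ must block the control path of $D$, so $D''$ descends from $D$. ∎

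*Proof of Theorem 2.* Use the construction with every gate replaced by a copy. Parts (a) and (c) of Lemma 1 remain valid, and (b) remains valid for $f$ and the $c_i$.

By Lemma 2, all sources, comparators and bits $f$ lie at chance nodes. Every task is therefore a copy, possibly with an excuse. Let each fine cost 1. Following all rules gives payoff 0, so an optimal deterministic policy is never fined.

Fix such a policy. We claim that a task follows its rule whenever all coins in the subtree of its audit are off. We use induction from the leaves. Suppose that a task at $D$ breaks its rule in such an outcome. Change the coins of its own audit to the trap, and keep all other noise fixed.

Let $\mathcal X$ consist of the route coordinates at hidden nodes of this audit, and of those audits in its subtree that enforce tasks at proper descendants of $D$. By Definition 5 and Lemma 2(a), neither $D$ nor a decision ancestral to $D$ observes a coordinate in $\mathcal X$.

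A coordinate in $\mathcal X$ is read only within its own audit or by the audits of copies on the same route. By Lemma 2(b), those copies lie at proper descendants of $D$. Among the ancestors of $D$, a reader is therefore either in $\mathcal X$ or one of the coordinates $f,c_i$. The latter keep their values by Lemma 1(b,c).

By induction in topological order, only coordinates in $\mathcal X$ change among the ancestors of $D$. So $D$ sees the same context and takes the same action. The tasks created by its audit follow their rules, by the induction hypothesis. Lemma 1(c) now gives a fine, a contradiction.

Thus the outcome is calm whenever all coins are off. Take the coin probabilities small and apply (2). An optimal stochastic policy is a mixture of optimal deterministic ones, so it also satisfies (1). ∎

## Appendix E. Completeness for Causal Games

### E.1 The model

Call the first comparator of a front-door audit *special* if it lies at a decision. Other comparators at decisions are *ordinary*. If all rules are followed, the bit $g$ of an ordinary comparator is a function $\bar g$ of the coins alone.

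List the tasks in order of creation, with comparators first within each audit. Then move each special comparator directly behind the task that its audit enforces. Number the tasks $1,\dots,N$, and give each audit the number of the task it enforces. Then:

- the tasks created by audit $k$ have numbers above $k$;
- the rule of a task reads coordinates of the same decision only from tasks with smaller numbers.

The coins of audit $k$ are on with probability $\gamma_k$.

**Types.** The type $S_D$ contains the coins of the sources and gates at $D$. It also contains an independent uniform action $b_D$ and an independent *override* $K_D\in\{0,\dots,N\}$. Here $P(K_D=k)=\eta_k$ and $\eta_0\ge1/2$. The type issues the following orders:

- coordinates of tasks numbered at most $K_D$ must agree with $b_D$;
- every other source must follow its rule;
- every other gate must be blank exactly when its coin is off.

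The node $C_D$ punishes disobedience by more than the range of all other payoffs combined. Orders are therefore obeyed almost surely in every correlated equilibrium.

**Payoffs.** The agent who owns task $k$ loses $W_k$ when audit $k$ fines. For a comparator task, $C_D$ also pays
$$B_k\,g-M_k\mathbb 1\{c\ne\bot,\ g=0\}.$$
Weights that do not apply are zero. Put
$$L_k=1+\sum_{j<k}(W_j+M_j+B_j),\qquad L'_k=L_k+M_k+B_k .$$
For comparators, let $M_k=2L_k$. Let $B_k=2L_k$ in the ordinary case and $B_k=2L'_{k-1}$ in the special case. The bonus of a special task $k$ thus does not depend on $\gamma_{k-1}$ or $W_{k-1}$.

**Error terms.** Let $\mathrm{Bad}_k$ be the event that a task $j\ge k$ breaks its rule, a coin of an audit $j\ge k$ is on, or some override is at least $k$. Let $\mathrm{Err}_k$ be the sum of:

- the fines and false-report costs of tasks $j\ge k$;
- $B_j|g-\bar g|$ over ordinary comparators $j\ge k$;
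- $B_j\,g$ over special comparators $j\ge k+1$.

Write $\Delta_k=P(\mathrm{Bad}_k)+\mathbb E[\mathrm{Err}_k]$, so that $\Delta_{N+1}=0$. We always keep the total probability of a coin being on below $1/2$.

### E.2 The induction

**Lemma 3.** *Fix the parameters of the tasks below $k$, and a target $\delta_k>0$. There are $\gamma_k,W_k,\eta_k$ and $\delta_{k+1}>0$ such that, whatever the later parameters, every correlated equilibrium with $\Delta_{k+1}\le\delta_{k+1}$ has $\Delta_k\le\delta_k$.*

*Proof.* Let $D$ own task $k$. We write $C$ for constants that depend only on the set of coordinates and their ranges. We write $o(1)$ for terms that vanish as $\delta_{k+1}\to0$ with $\gamma_k,W_k,\eta_k$ fixed, uniformly in the later parameters and the equilibrium.

Let $E$ be the event that $K_D<k$ and task $k$ breaks its rule. Since orders are obeyed, $E$ splits into three events, each determined by the context and action of $D$:

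- $E_1$: the condition fails or the excuse breaks its rule;
- $E_2$: not $E_1$, and the task is a comparator with $c\notin\{\bot,t\}$;
- $E_3$: not $E_1$, and the task is a comparator with $c=\bot$ and $t\notin\{\bot,t'\}$.

For a source, $E$ has probability zero and only Step 5 is needed.

**Step 1: a deviation.** Fix $F\in\{E_1,E_2,E_3\}$. On $F$, let $b'$ be the action of $D$ with task $k$ corrected. Let $D$ instead play what its policy would play if $(K_D,b_D)$ were $(k,b')$. The new action obeys the true orders. It keeps the tasks below $k$ unchanged and follows the rule of task $k$.

Apart from $(K_D,b_D)$, the new outcome is the equilibrium outcome with this pair replaced by $(k,b')$. So for every nonnegative function $\Phi$ of the outcome,
$$\mathbb E[\Phi(\text{new outcome})\mathbb 1_F]\le\sum_b\mathbb E[\Phi\mid K_D=k,\ b_D=b]\le\frac C{\eta_k}\mathbb E[\Phi].\tag{3}$$

Apply (3) to $\mathbb 1_{\mathrm{Bad}_{k+1}}$ and to $\mathrm{Err}_{k+1}$. Up to probability $o(1)$, both the old and the new outcome avoid $\mathrm{Bad}_{k+1}$. Moreover, the expected payoffs of the tasks above $k$ change by $o(1)$. Here we use that the values $\bar g$ depend only on coins. We also use that the bonus of a special task $k+1$ is determined at a parent of $D$, and so does not change.

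Outside $\mathrm{Bad}_{k+1}$, the new outcome has no fine from audit $k$, by Lemma 1(a). It also has no false-report cost at task $k$.

**Step 2: the events $E_2$ and $E_3$.** On $E_2$, the deviation saves $M_k=2L_k$ and does not reduce the bonus of task $k$. It loses at most $L_k$ on earlier tasks. The equilibrium condition gives $P(E_2)=o(1)$.

On $E_3$, the deviation gains $B_k$. For an ordinary comparator, it again loses at most $L_k=B_k/2$. For a special comparator, the new outcome has $c_1\neq\bot$ in audit $k-1$. Outside $\mathrm{Bad}_{k+1}$, the copy $\hat c_1$ and the control path of that audit follow their rules, so audit $k-1$ does not fine. The loss on earlier tasks is then at most $L'_{k-1}=B_k/2$. In both cases, $P(E_3)=o(1)$.

**Step 3: detection on $E_1$.** Let $J$ be the event that audit $k$ fines. Let $Q$ be the event that its coins are off and $\mathrm{Bad}_{k+1}$ does not occur. We claim that
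$$P(J\cap E_1)\ge\kappa P(E_1\cap Q)-o(1),\tag{4}$$
where $\kappa>0$ depends only on $\gamma_k$ and earlier parameters.

Take a context $\omega$ and action $d$ of $D$ that occur in an outcome $\xi\in E_1\cap Q$ of positive probability. Let $H$ be the following event on the noise:

- the initial bit, the coins of audits below $k$, and $(K_D,b_D)$ are as in $\xi$;
- every decision $D'\ne D$ has $K_{D'}=k-1$, and $b_{D'}$ is its action in $\xi$;
- the coins of audits above $k$ are off;
- the coins of audit $k$ form the trap for $(\omega,d)$.

The trap exists because $f=0$ on $Q$, so $E_1$ means that $y\notin\mathcal A(x)$ or $e=1$. None of its coins lies in $S_D$. Since $K_D<k$ in $\xi$, we have $P(H)\ge\kappa$ for a constant $\kappa$ as claimed.

On $H\setminus\mathrm{Bad}_{k+1}$, the context of $D$ is $\omega$. Indeed, audits above $k$ are constant by Lemma 1(b). At non-descendants of $D$, each coordinate of an audit below $k$ is either dictated as in $\xi$, or follows its rule in both outcomes. It therefore agrees with $\xi$, by induction in topological order. The coordinates of audit $k$ at parents of $D$ agree with $\xi$ by Lemma 1(c).

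If $D$ then plays $d$, the audit fines. Let $p_{\omega,d}$ be the probability that the policy drawn for $D$ maps $\omega$ to $d$. This event is independent of $H$, so
$$P(J,\omega,d)\ge\kappa\,p_{\omega,d}-\delta_{k+1}\ge\kappa P(\omega,d)-\delta_{k+1}.$$
Summing over the finitely many pairs proves (4).

**Step 4: the event $E_1$.** By Step 1, the equilibrium condition gives
$$W_kP(J\cap E_1)\le L'_kP(E_1)+o(1).\tag{5}$$
Set $W_k=2L'_k/\kappa$. Since $P(Q^c)\le C\gamma_k+o(1)$, inequalities (4) and (5) yield
$$P(E_1)\le C\gamma_k+o(1),\qquad W_kP(J\cap E_1)\le CL'_k\gamma_k+o(1).$$

**Step 5: conclusion.** The preceding steps give
$$P(\mathrm{Bad}_k)\le C(\gamma_k+\eta_k)+o(1).$$
By Lemma 1(a), a fine outside $E_1$ requires $K_D=k$ or $\mathrm{Bad}_{k+1}$.

The other terms of $\mathrm{Err}_k-\mathrm{Err}_{k+1}$ sum to at most $3L'_k$, and they vanish outside $\mathrm{Bad}_k$. For an ordinary comparator, this holds because its bit $g$ and the tasks feeding it have numbers above $k$. For the bonus of a special task $k+1$, it follows from Lemma 1(b). Therefore
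$$\Delta_k\le CL'_k(\gamma_k+\eta_k)+W_k\eta_k+o(1).$$
The constant $L'_k$ is fixed by the earlier parameters. Choose $\gamma_k$ small, which fixes $W_k$. Then choose $\eta_k$ small, and finally $\delta_{k+1}$. ∎

*Proof of Theorem 3.* Start with $\delta_1=\delta/2$, and choose the parameters for $k=1,\dots,N$ by Lemma 3. In any correlated equilibrium $\Delta_{N+1}=0$, so downward induction gives $P(\mathrm{Bad}_1)\le\delta/2$. Outcomes outside $\mathrm{Bad}_1$ are calm, and (2) gives (1). ∎
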